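\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mPi}{\boldsymbol{\Pi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\angles}[1]{\langle #1\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\kernel}{Ker}
\DeclareMathOperator{\range}{Range}

\title{Decentralized Optimization with Private Affine Constraints: the Optimal Trade-off on Static and Time-Varying Networks}
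\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralized Optimization with Private Affine Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network minimize the sum of their smooth convex objectives under affine constraints, paying for gradients, matrix multiplications and communication. If all agents hold the same constraint matrix and the network is static, one method is known to be optimal in all three costs. We let every agent hold its own matrix and allow the network to change with time. The last two costs then cannot, in general, be minimized together. We determine all attainable triples of costs, up to absolute constants, in terms of one scalar function of the matrices. The upper bounds come from a primal method with no extra logarithmic factors, and the lower bounds hold for every deterministic method. The known static bounds are special points of the trade-off. The time-varying case answers a question of Yarmoshik, Rogozin and Gasnikov.
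\end{abstract}

\section{Introduction}\label{sec:intro}

In power system control \cite{molzahn}, distributed estimation and related tasks, a group of agents has to agree on a decision that minimizes their total cost and satisfies a system of linear equations. Typically an agent knows only its own cost and its own equations, and its communication links may change during the computation.

Without constraints the complexity of this task is known. Let $\kappa$ be the condition number of the objectives, $\chi$ that of the network and $\eps$ the accuracy. Put
\[
N=\sqrt\kappa\,\ln\frac1\eps,\qquad
\tau=\begin{cases}\sqrt\chi&\text{for static networks},\\ \chi&\text{for time-varying networks}.\end{cases}
\]
Then $\Theta(N)$ gradient calls and $\Theta(N\tau)$ communications are necessary and sufficient \cite{scaman,kovalev20,kovalev21}. On a single machine, a constraint $Bx=b$ costs $\Theta(N\sqrt{\chi_B})$ multiplications by $B$ and $B^\top$, where $\chi_B$ is the condition number of $B^\top B$ on its range \cite{salim}. The papers closest to ours combine these two settings.

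Rogozin, Yarmoshik, Kopylova and Gasnikov \cite{source} consider a static network in which all nodes hold the same matrix $B$. They obtain $O(N)$ gradient calls, $O(N\sqrt\chi)$ communications and $O(N\sqrt{\chi_B})$ multiplications. Their spectral estimates rest on a Kronecker structure, which is lost when the matrices differ.

Yarmoshik, Rogozin and Gasnikov \cite{tv} prove that these bounds are tight and give a method with a dual oracle for time-varying networks. They leave open whether a primal method can converge linearly there. Their formulation admits different matrices $B_i$, but their bounds involve only the spectrum of $\diag(B_1,\ldots,B_m)$. This is not enough when the matrices are unrelated (Remark~\ref{rem:diag}), so we read their result as one for a common matrix.

Yarmoshik, Nguyen, Rogozin and Gasnikov \cite[Theorem 4.1]{mixed} treat private matrices on a static network. They obtain $O(N\sqrt{\hat\kappa\chi})$ communications and $O(N\sqrt{\hat\kappa})$ multiplications, where $\hat\kappa=\max_i\norm{B_i}^2/\lambda_{\min}^+(\frac1m\sum_iB_i^\top B_i)$. This is optimal if nothing but $\hat\kappa$ is known. For equal matrices, however, it takes $\sqrt{\chi_B}$ times more communications than \cite{source}, and that case is handled separately. Constraints that couple separate local variables are studied in \cite{coupled,mixed,cross}.

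The present paper replaces the condition number of the constraints by a non-increasing function $\rho(s)$, defined in \eqref{eq:profile}. It measures the joint conditioning that remains after each node spends $O(s)$ multiplications on preconditioning its own matrix. For every $s\ge1$, Theorem~\ref{th:upper} gives a primal method with
\[
O(N)\text{ gradients},\quad O(N\rho(s)\tau)\text{ communications},\quad O(Ns\rho(s))\text{ multiplications}.
\]
On a static network, $s=1$ gives the bounds of \cite{mixed}, and a common matrix with $s=\sqrt{\chi_B}$ gives those of \cite{source}. For unequal matrices, a suitable $s$ can save a factor of order $\sqrt{\hat\kappa}$ in communication over \cite{mixed} at no cost in the other two counts. On time-varying networks the theorem answers the question of \cite{tv}, with the optimal rate and for private matrices. Strong convexity of each objective is weakened to quadratic growth of their average on the feasible set.

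Theorem~\ref{th:lower} is the converse. Under any prescribed bound on the function $\rho$, no deterministic method beats this family of triples by more than a constant factor in the worst case. In particular, the simultaneous optimality found in \cite{source,tv} fails for private matrices, even when all of them describe the same subspace.

Section~\ref{sec:prelim} contains notation and a polynomial estimate. Section~\ref{sec:problem} states the problem and the model of computation. The method is built in Section~\ref{sec:primal}, and the lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean for vectors and spectral for matrices. We write $\col(x_1,\ldots,x_m)$ for a stacked vector, $\otimes$ for the Kronecker product and $\lambda_{\min}^+$ for the smallest nonzero eigenvalue. For a positive semi-definite $A$, the matrix $\min\{I,A\}$ is obtained by replacing each eigenvalue $\lambda$ with $\min\{1,\lambda\}$. We use the standard fact that a nonnegative $L$-smooth function $D$ satisfies $\norm{\nabla D}^2\le2LD$.

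Chebyshev preconditioning, as used in \cite{scaman,salim,source}, flattens the whole nonzero spectrum of a matrix. We need a polynomial that flattens only its upper part, and the Fej\'er kernel provides one. Let $T_k$ be the Chebyshev polynomial of the first kind.

\begin{lemma}\label{lem:poly}
For an integer $k\ge2$ let $\omega_k(\lambda)=1-\frac{1-T_k(1-2\lambda)}{2k^2\lambda}$. This is a polynomial of degree $k-1$ with $\omega_k(0)=0$, and for $\lambda\in(0,1]$
\[
1-\frac1{k^2\lambda}\le\omega_k(\lambda)\le1,\qquad
\omega_k(\lambda)\ge\min\Big\{\frac12,\frac{k^2\lambda}{\pi^2}\Big\}.
\]
\end{lemma}
\begin{proof}
It is a polynomial because $T_k(1)=1$. Put $\lambda=\sin^2\phi$ with $\phi\in(0,\pi/2]$. Then
\[
\omega_k(\lambda)=1-\frac{\sin^2k\phi}{k^2\sin^2\phi}
=1-\Big|\frac1k\sum_{j=1}^ke^{2\mathrm{i}j\phi}\Big|^2
=\frac2{k^2}\sum_{j,l=1}^k\sin^2((j-l)\phi).
\]
This gives $\omega_k(0)=0$ and the first two inequalities. If $k\phi\ge\pi/2$, then $k\sin\phi\ge k\sin\frac\pi{2k}\ge\sqrt2$, so $\omega_k(\lambda)\ge1/2$. Otherwise use $\sin t\ge2t/\pi$ on $[0,\pi/2]$ and $\sum_{j,l}(j-l)^2=k^2(k^2-1)/6$ to get $\omega_k(\lambda)\ge\frac{4(k^2-1)}{3\pi^2}\phi^2\ge k^2\lambda/\pi^2$. \qed
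\end{proof}

\section{Problem Statement}\label{sec:problem}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ \sum_{i=1}^mf_i(x)\quad\text{s.t. }B_ix=b_i,\ \ i=1,\ldots,m,
\end{equation}
where $f_i$, $B_i$ and $b_i$ belong to node $i$. The equations are scaled so that $\norm{B_i}\le1$, and not all $B_i$ are zero.

\begin{assumption}\label{as:f}
Every $f_i$ is convex and $L$-smooth. There are a feasible point $x^*$ and $\mu\in(0,L]$ such that
\[
\frac1m\sum_{i=1}^m\big(f_i(x)-f_i(x^*)\big)\ge\frac\mu2\norm{x-x^*}^2\quad\text{for all feasible }x.
\]
\end{assumption}
We set $\kappa=L/\mu$. The growth condition holds if the problem is feasible and each $f_i$ is $\mu$-strongly convex, as is assumed in \cite{source,tv,mixed}.

\begin{assumption}\label{as:w}
Communication round $k$ uses an undirected graph on the nodes and a symmetric matrix $W(k)$ whose off-diagonal entries vanish outside the edges of this graph. Moreover, $\kernel W(k)=\spn\{\one\}$, and the nonzero eigenvalues of $W(k)$ lie in $[1/\chi,1]$.
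\end{assumption}
A scaled Laplacian is an example. The network is \emph{static} if the graph and the matrix do not depend on $k$.

Let $\bx=\col(x_1,\ldots,x_m)$, $F(\bx)=\sum_if_i(x_i)$ and $\bx^*=\one\otimes x^*$. Problem \eqref{eq:problem} is the minimization of $F$ over $\bx^*+\cL$, where
\[
\cL=\{\one\otimes x:\ B_1x=0,\ldots,B_mx=0\}.
\]
Denote by $\mP$ the orthogonal projector onto $\cL^\bot$, and let $\mPi=(I-\frac1m\one\one^\top)\otimes I$. We are given a number
\begin{equation}\label{eq:R}
R\ge\max\big\{\norm{\bx^*},\ \norm{\nabla F(\bx^*)}/\sqrt{L\mu}\big\},
\end{equation}
and we call $\bx$ an \emph{$\eps$-solution} if $\norm{\bx-\bx^*}\le\eps R$.

The \emph{profile} of the constraints is the function
\begin{equation}\label{eq:profile}
\rho(s)=\frac1{\sqrt{\lambda_{\min}^+(M(s))}},\qquad
M(s)=\frac1m\sum_{i=1}^m\min\{I,s^2B_i^\top B_i\},\qquad s\ge1.
\end{equation}
All $M(s)$ have kernel $\bigcap_i\kernel B_i$ and satisfy $M(s)\preceq I$. For $s\le s'$ we have $M(s)\preceq M(s')\preceq(s'/s)^2M(s)$. Hence
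\begin{equation}\label{eq:admissible}
\rho(s)\ge1,\qquad\rho(s)\text{ is non-increasing},\qquad s\rho(s)\text{ is non-decreasing}.
\end{equation}
If $\max_i\norm{B_i}=1$, then $\rho(1)=\sqrt{\hat\kappa}$. For large $s$, the matrix $M(s)$ is the average of the projectors onto the row spaces of the $B_i$. This average also governs projection-based solvers for distributed linear systems \cite{apc}.

A \emph{deterministic method} runs in synchronous steps of three kinds.
\begin{enumerate}
\item In a gradient step, each node $i$ picks $x$ and learns $f_i(x)$ and $\nabla f_i(x)$.
\item In a multiplication step, it picks $x,y$ and learns $B_ix$ and $B_i^\top y$.
\item In a communication round, it learns all that its current neighbors know.
\end{enumerate}
The sequence of kinds is the \emph{schedule}. Initially node $i$ knows $b_i$, the dimensions, the network, the schedule, the parameters $L,\mu,\chi,R,\eps$ and a bound on $\rho$. Its queries and its output are arbitrary functions of what it knows. A step is counted even if some nodes make no use of it. The method below needs much less than this model allows: it communicates only by multiplying by $W(k)\otimes I$.

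\section{Primal Approach}\label{sec:primal}

On a static network one can apply a Chebyshev polynomial to an operator that combines the constraints with the gossip matrix \cite{mixed}. On a time-varying network there is no fixed operator of this kind. We use instead an accelerated method that tolerates a projector with a constant relative error, which may change from call to call. It is applied twice: first to pass from $\mPi$ to $\mP$, and then to minimize $F$.

\subsection{Acceleration with a rough projector}

\begin{definition}
Let $P$ be an orthogonal projector and $a$ a point. A \emph{rough projector} for $(P,a)$ is a procedure that, given $v$, returns $\cQ(v)\in\range P$ with
\[
\norm{\cQ(v)-P(v-a)}\le\tfrac1{10}\norm{P(v-a)}.
\]
Different calls may apply different maps.
\end{definition}

Algorithm~\ref{alg:track} minimizes
\[
\Psi(x)=\varphi(x)+\frac\beta2\norm{P(x-a)}^2.
\]
It is Nesterov's method \cite{nesterov83}, in which the gradient of the penalty is followed by a variable $w_k$. This variable is in the spirit of dynamic average consensus \cite{zhu} and of the error feedback in \cite{kovalev21}. Its error is controlled by the displacements of the iterates, and the descent inequality has enough slack to absorb them.

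\begin{algorithm}[H]
\caption{$\mathrm{Track}(\varphi,\beta,\cQ,x_0,K)$}\label{alg:track}
\begin{algorithmic}[1]
\STATE $z_0=x_0$, $w_{-1}=0$, $\theta_0=1$
\FOR{$k=0,\ldots,K-1$}
\STATE $y_k=(1-1/\theta_k)x_k+z_k/\theta_k$
\STATE $w_k=w_{k-1}+\cQ(y_k-w_{k-1})$
\STATE $g_k=\nabla\varphi(y_k)+\beta w_k$
\STATE $x_{k+1}=y_k-g_k/(4\beta)$, \quad $z_{k+1}=z_k-\theta_kg_k/(4\beta)$
\STATE $\theta_{k+1}=\big(1+\sqrt{1+4\theta_k^2}\big)/2$
\ENDFOR
\STATE {\bf Output:} $x_K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
Let $\varphi$ be convex and $\beta$-smooth, and let $\cQ$ be a rough projector for $(P,a)$. For every $\xi$ with $P(\xi-a)=0$,
\[
\Psi(x_K)-\Psi(\xi)\le\frac{9\beta\norm{x_0-\xi}^2}{K^2}.
\]
\end{lemma}
\begin{proof}
Put $\theta_{-1}=0$. Then $\theta_k^2-\theta_k=\theta_{k-1}^2$ and $\theta_k\ge(k+2)/2$ for $k\ge0$, and so $\theta_k^2\le3\theta_{k-1}^2$ for $k\ge1$. Let
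\[
d_k=x_{k+1}-y_k,\qquad e_k=w_k-P(y_k-a).
\]
Both $w_k$ and $e_k$ lie in $\range P$, and $\nabla\Psi(y_k)=g_k-\beta e_k$. Since $\Psi$ is $2\beta$-smooth and $\varphi$ is convex, every $v$ satisfies
\[
\Psi(x_{k+1})-\Psi(v)\le\angles{g_k-\beta e_k,x_{k+1}-v}+\beta\norm{d_k}^2-\frac\beta2\norm{P(v-y_k)}^2.
\]
We have $\angles{g_k,d_k}=-\norm{g_k}^2/(8\beta)-2\beta\norm{d_k}^2$ and
\begin{align*}
-\angles{e_k,x_{k+1}-v}&=-\angles{e_k,d_k}+\angles{e_k,P(v-y_k)}\\
&\le\tfrac32\norm{e_k}^2+\tfrac12\norm{d_k}^2+\tfrac14\norm{P(v-y_k)}^2.
\end{align*}
Therefore
\begin{align*}
\Psi(x_{k+1})-\Psi(v)\le{}&\angles{g_k,y_k-v}-\frac{\norm{g_k}^2}{8\beta}\\
&+\beta\big(\tfrac32\norm{e_k}^2-\tfrac12\norm{d_k}^2-\tfrac14\norm{P(v-y_k)}^2\big).
\end{align*}
Add this inequality for $v=x_k$ with weight $\theta_{k-1}^2$ and for $v=\xi$ with weight $\theta_k$. The terms containing $g_k$ become
\[
\theta_k\angles{g_k,z_k-\xi}-\frac{\theta_k^2\norm{g_k}^2}{8\beta}=2\beta\big(\norm{z_k-\xi}^2-\norm{z_{k+1}-\xi}^2\big).
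\]
Summation over $0\le k<K$ gives
\begin{equation}\label{eq:sum}
\theta_{K-1}^2\big(\Psi(x_K)-\Psi(\xi)\big)\le\beta\big(2\norm{x_0-\xi}^2+\tfrac32\Sigma_e-\tfrac12\Sigma_d-\tfrac14\Sigma_c\big),
\end{equation}
where $\Sigma_e=\sum\theta_k^2\norm{e_k}^2$, $\Sigma_d=\sum\theta_k^2\norm{d_k}^2$ and $\Sigma_c=\sum\theta_{k-1}^2\norm{P(x_k-y_k)}^2$.

It remains to bound $\Sigma_e$. By the definition of a rough projector, $\norm{e_k}\le\frac1{10}\norm{P(y_k-a)-w_{k-1}}$. For $k=0$ this is at most $\frac1{10}\norm{x_0-\xi}$. For $k\ge1$,
\[
P(y_k-a)-w_{k-1}=P(y_k-x_k)+Pd_{k-1}-e_{k-1},
\]
and hence
\[
\theta_k^2\norm{e_k}^2\le\tfrac9{100}\,\theta_{k-1}^2\big(\norm{P(x_k-y_k)}^2+\norm{d_{k-1}}^2+\norm{e_{k-1}}^2\big).
\]
Summing, we get $91\Sigma_e\le\norm{x_0-\xi}^2+9(\Sigma_c+\Sigma_d)$. As $\frac{27}{182}<\frac14$, the right side of \eqref{eq:sum} is at most $\frac94\beta\norm{x_0-\xi}^2$. Finally, $\theta_{K-1}\ge K/2$. \qed
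\end{proof}

\subsection{From gossip to the feasible set}

A rough projector $\cQ_W$ for $(\mPi,0)$ costs $O(\tau)$ rounds. On a static network, multiply by $\omega_k(W)\otimes I$ with $k=\lceil4\sqrt\chi\rceil$. The relative error is at most $1/16$ by Lemma~\ref{lem:poly}. On a time-varying network, multiply by $\big(I-\prod_k(I-W(k))\big)\otimes I$, where the product runs over the next $\lceil3\chi\rceil$ rounds. The relative error is at most $e^{-3}$. In both cases the output lies in $\range\mPi$.

Fix $s\ge1$ and a known number $\varrho\ge\rho(s)$. Put
\[
S_i=\omega_{\lceil3s\rceil}(B_i^\top B_i),\qquad\mS=\diag(S_1,\ldots,S_m).
\]
By Lemma~\ref{lem:poly}, $\kernel S_i=\kernel B_i$ and $\frac12\min\{I,s^2B_i^\top B_i\}\preceq S_i\preceq I$. For $\ba\in\{0,\bx^*\}$ let
\[
\varphi_\ba(\bx)=\tfrac12\angles{\bx-\ba,\mS(\bx-\ba)}.
\]
Its gradient takes $O(s)$ multiplication steps and does not require $x^*$. Indeed, if $\omega_{\lceil3s\rceil}(\lambda)=\lambda\tilde\omega(\lambda)$, then $S_i(x_i-x^*)=\tilde\omega(B_i^\top B_i)B_i^\top(B_ix_i-b_i)$.

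\begin{lemma}\label{lem:proj}
For $\ba\in\{0,\bx^*\}$, the procedure
\[
\cQ_\ba(\bv)=\bv-\mathrm{Track}(\varphi_\ba,1,\cQ_W,\bv,\lceil100\varrho\rceil)
\]
is a rough projector for $(\mP,\ba)$. One call takes $O(\varrho\tau)$ communications, $O(s\varrho)$ multiplication steps and no gradients of $F$.
\end{lemma}
\begin{proof}
For any $\bx$ let $\bar\bx=\bx-\mPi\bx$. All blocks of $\bar\bx$ are equal, so \eqref{eq:profile} gives
\[
\norm{\mP\bar\bx}^2\le2\varrho^2\angles{\bar\bx,\mS\bar\bx}\le4\varrho^2\big(\angles{\bx,\mS\bx}+\norm{\mPi\bx}^2\big).
\]
Since $\norm{\mP\bx}^2=\norm{\mP\bar\bx}^2+\norm{\mPi\bx}^2$, it follows that
\begin{equation}\label{eq:gap}
\norm{\mP\bx}^2\le5\varrho^2\big(\angles{\bx,\mS\bx}+\norm{\mPi\bx}^2\big).
\end{equation}
Apply Lemma~\ref{lem:track} to $\Psi(\bx)=\varphi_\ba(\bx)+\frac12\norm{\mPi\bx}^2$ and $\xi=\bv-\mP(\bv-\ba)$. Here $\mPi\ba=0$ and $\xi\in\ba+\cL$, so $\mPi\xi=0$ and $\Psi(\xi)=0$. By \eqref{eq:gap}, the output $\bx_K$ of Track satisfies
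\[
\norm{\mP(\bx_K-\ba)}^2\le10\varrho^2\Psi(\bx_K)\le\frac{90\varrho^2}{K^2}\norm{\mP(\bv-\ba)}^2\le\frac1{100}\norm{\mP(\bv-\ba)}^2.
\]
The vector $\bv-\bx_K$ is a linear combination of the $g_k$, which lie in $\range\mS+\range\mPi\subseteq\cL^\bot$. Thus $\cQ_\ba(\bv)\in\range\mP$ and $\cQ_\ba(\bv)-\mP(\bv-\ba)=-\mP(\bx_K-\ba)$. Each of the $K$ iterations uses one gradient of $\varphi_\ba$ and one call of $\cQ_W$. \qed
\end{proof}

\subsection{The method and its complexity}

The outer loop is a variant of the method of multipliers \cite{hestenes}, in which the multiplier is read off the gradient of $F$.

\begin{algorithm}[H]
\caption{Primal Method with Nested Tracking}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\bx^0=0$, $\bu^0=0$, $T=\lceil\log_2(1/\eps)\rceil$
\FOR{$t=0,\ldots,T-1$}
\STATE $\bx^{t+1}=\mathrm{Track}\big(F-\angles{\bu^t,\cdot},\,32L,\,\cQ_{\bx^*},\,\bx^t,\,\lceil96\sqrt\kappa\rceil\big)$
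\STATE $\bu^{t+1}=\bu^t+\cQ_0\big(\nabla F(\bx^{t+1})-\bu^t\big)$
\ENDFOR
\STATE {\bf Output:} $\bx^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:f} and \ref{as:w} hold, and let $\eps\in(0,1/2]$, $s\ge1$ and $\varrho\ge\rho(s)$. Algorithm~\ref{alg:main} returns an $\eps$-solution after
\begin{align*}
&O(N)\text{ gradient calls at each node},\\
&O(N\varrho\tau)\text{ communications},\\
&O(Ns\varrho)\text{ multiplications by }B_i,\ B_i^\top\text{ at each node}.
\end{align*}
The hidden constants are absolute.
\end{theorem}
\begin{proof}
By optimality, $\bu^*=\nabla F(\bx^*)$ lies in $\cL^\bot$, and so does every $\bu^t$. We prove by induction that, with $r=2^{-t}R$,
\begin{equation}\label{eq:inv}
\norm{\bx^t-\bx^*}\le r,\qquad\norm{\bu^t-\bu^*}\le\sqrt{L\mu}\,r.
\end{equation}
For $t=0$ this is \eqref{eq:R}. The function $D(\bx)=F(\bx)-F(\bx^*)-\angles{\bu^*,\bx-\bx^*}$ is nonnegative and $L$-smooth. Write $\bx^+=\bx^{t+1}$ and $\delta=\norm{\mP(\bx^+-\bx^*)}$. Lemma~\ref{lem:track} with $\xi=\bx^*$ yields
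\[
D(\bx^+)+16L\delta^2-\angles{\bu^t-\bu^*,\mP(\bx^+-\bx^*)}\le\frac{9\cdot32Lr^2}{96^2\kappa}=\frac{\mu r^2}{32}.
\]
The inner product is at most $\sqrt{L\mu}\,r\delta\le8L\delta^2+\mu r^2/32$. Therefore
\begin{equation}\label{eq:energy}
D(\bx^+)+8L\delta^2\le\mu r^2/16.
\end{equation}
The point $\bx'=\bx^+-\mP(\bx^+-\bx^*)$ is feasible. By Assumption~\ref{as:f} and smoothness,
\[
\frac\mu2\norm{\bx'-\bx^*}^2\le D(\bx')\le D(\bx^+)+\norm{\nabla D(\bx^+)}\delta+\frac L2\delta^2\le2D(\bx^+)+L\delta^2.
\]
Since $\norm{\bx^+-\bx^*}^2=\norm{\bx'-\bx^*}^2+\delta^2$ and $\mu\le L$, we obtain
\[
\frac\mu4\norm{\bx^+-\bx^*}^2\le D(\bx^+)+L\delta^2\le\frac{\mu r^2}{16},
\]
that is, $\norm{\bx^+-\bx^*}\le r/2$.

Next, \eqref{eq:energy} gives $\norm{\mP\nabla F(\bx^+)-\bu^*}^2\le\norm{\nabla D(\bx^+)}^2\le L\mu r^2/8$. By Lemma~\ref{lem:proj}, $\norm{\bu^{t+1}-\mP\nabla F(\bx^+)}\le\frac1{10}\norm{\mP\nabla F(\bx^+)-\bu^t}$. Hence
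\[
\norm{\bu^{t+1}-\bu^*}\le\Big(\frac{11}{10\sqrt8}+\frac1{10}\Big)\sqrt{L\mu}\,r\le\frac12\sqrt{L\mu}\,r,
\]
and \eqref{eq:inv} is proved. Each of the $T$ outer iterations uses $O(\sqrt\kappa)$ gradients and $O(\sqrt\kappa)$ calls of the procedures from Lemma~\ref{lem:proj}. \qed
\end{proof}

For a common matrix with $\norm B=1$ we have $\rho(s)=\max\{1,\sqrt{\chi_B}/s\}$. The choice $s=\sqrt{\chi_B}$ gives $O(N\tau)$ communications and $O(N\sqrt{\chi_B})$ multiplications. The same bounds hold for different matrices with a common kernel whose nonzero singular values are all at least $\chi_B^{-1/2}$.

Intermediate values of $s$ matter as well. Let half of the nodes hold $\diag(1,\eta,\eta^2,0)$ and the others $\diag(1,\eta,1,0)$, with $0<\eta\le1/2$. The choice $s=1$, which corresponds to \cite{mixed}, gives $O(N\tau/\eta)$ communications and $O(N/\eta)$ multiplications. Complete local preconditioning, $s=\eta^{-2}$, gives $O(N\tau)$ and $O(N/\eta^2)$. The choice $s=1/\eta$ gives $O(N\tau)$ and $O(N/\eta)$.

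\section{Lower Bounds}\label{sec:lower}

As in \cite{scaman,salim,tv}, we split Nesterov's tridiagonal quadratic \cite{nesterov04} between distant nodes and use the constraints to lengthen its chain of coordinates. The new element is that a link of the chain can be passed in two ways. One group of nodes passes it with a single multiplication, while all other nodes need $\ell$ multiplications. The fast group alternates from link to link, so a method must either communicate or multiply.

Throughout this section $\kappa\ge2$ and $\eps\le10^{-7}$. We put
\[
n=\Big\lfloor\frac{\sqrt\kappa}9\ln\frac1{25\eps}\Big\rfloor,\qquad\text{so that }n\ge2\text{ and }n\ge N/24.
\]

\subsection{The network}

The nodes form three groups $\cV_0,\cV_1,\cV_2$ of equal size. A \emph{walk} stays in place or follows one current edge in each round. We choose a network that satisfies Assumption~\ref{as:w} and on which every walk between $\cV_1$ and $\cV_2$, in either direction, takes at least $\Delta\ge\tau/3$ rounds.

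If $\tau<3$, take a triangle, its Laplacian divided by $3$, and $\Delta=1$. Otherwise let $m=3\lfloor\tau/3\rfloor$ and $\Delta=m/3+1$.

In the static case, take a path with $\cV_0$ in the middle. Its Laplacian divided by $4$ has nonzero eigenvalues in $[\sin^2\frac\pi{2m},1]\subseteq[m^{-2},1]$.

In the time-varying case, take the stars of \cite{kovalev21}, whose center runs cyclically through $\cV_0$. Their Laplacians divided by $m$ have nonzero eigenvalues $1/m$ and $1$. After its last exit from one outer group, and until it enters the other, a walk sits at one of the centers used since that exit. It can enter the other group only from the current center. So some center has to be used twice, which takes $m/3+1$ rounds.

\subsection{The constraints}

For integers $h,\ell\ge1$, the block $\Gamma(h,\ell)$ has coordinates $0,1,\ldots,2h\ell$. Multiples of $\ell$ are called \emph{junctions}. For $1\le k\le2h$, \emph{link} $k$ runs from $(k-1)\ell$ to $k\ell$. Assign the weight $\nu_v=h$ to the two end coordinates, $\nu_v=1$ to the other junctions and $\nu_v=1/\ell$ to the remaining coordinates. The total weight is $Z\le6h$. Write $\xi_v=x_v/\sqrt{\nu_v}$.

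We define lower triangular matrices $A_0,A_1,A_2$. Row $0$ is zero. For $(k-1)\ell<v\le k\ell$, row $v$ is one of the linear forms
\[
\text{path row: }\ \frac{\xi_v-\xi_{v-1}}{\sqrt{6\ell}},\qquad
\text{star row: }\ \begin{cases}(\xi_v-\xi_{(k-1)\ell})/\sqrt{6\ell},&v<k\ell,\\(\xi_v-\xi_{(k-1)\ell})/\sqrt6,&v=k\ell.\end{cases}
\]
The matrix $A_1$ has star rows on the odd links, and $A_2$ has star rows on the even links. All other rows, including all those of $A_0$, are path rows. The rows of each matrix are the edges of a spanning tree on the coordinates. So each kernel is spanned by the unit vector $e=(\sqrt{\nu_v/Z})_v$. Its two end entries have the same value $\gamma$, with $\gamma^2\ge1/6$.

We also use a \emph{trivial block}. It has two coordinates and one link of length one. Its three matrices coincide: row $0$ is zero and row $1$ is $(x_1-x_0)/\sqrt2$. Here $e=(1,1)^\top/\sqrt2$ and $\gamma^2=1/2$.

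The variable $x=\col(x^1,\ldots,x^{2n})$ consists of $2n$ copies of one block. A node $i\in\cV_g$ holds $B_i=I_{2n}\otimes A_g$ and $b_i=0$.

\begin{lemma}\label{lem:hardprofile}
We have $\norm{B_i}\le1$. For the trivial block $\rho\equiv1$, and for $\Gamma(h,\ell)$
\[
\rho(t)\le\min\big\{21h,\ \max\{1,9h\ell/t\}\big\},\qquad t\ge1.
\]
\end{lemma}
\begin{proof}
For the trivial block, $B_i^\top B_i$ is a projector that does not depend on $i$. Consider one block $\Gamma(h,\ell)$. We have $6\norm{A_gx}^2=\sum c_{vv'}(\xi_v-\xi_{v'})^2$, where the sum is over the tree edges and $c_{vv'}\in\{1/\ell,1\}$. The coefficients of the edges at $v$ sum to at most $3\nu_v$. Hence $6\norm{A_gx}^2\le6\sum_v\nu_v\xi_v^2=6\norm x^2$.

Let $V=\sum_v\nu_v(\xi_v-\xi_0)^2$, so that $V\ge\dist^2(x,\spn\{e\})$. In each tree, $v$ is joined to $0$ by at most $2h\ell$ edges. By the Cauchy--Schwarz inequality, $(\xi_v-\xi_0)^2\le2h\ell^2\cdot6\norm{A_gx}^2$, and so $V\le72h^2\ell^2\norm{A_gx}^2$. Thus the three matrices have a common kernel and nonzero singular values at least $1/(9h\ell)$. This gives $\rho(t)\le\max\{1,9h\ell/t\}$.

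For the other bound, let $\underline v$ be the largest junction not exceeding $v$, and put
\[
E_1=\sum_{k=1}^{2h}(\xi_{k\ell}-\xi_{(k-1)\ell})^2,\qquad E_2=\sum_v\nu_v(\xi_v-\xi_{\underline v})^2.
\]
Every star row occurs in $A_1$ or $A_2$, so $E_1+E_2\le6(\norm{A_1x}^2+\norm{A_2x}^2)$. Since $(\xi_{\underline v}-\xi_0)^2\le2hE_1$,
\[
V\le2E_2+4hZE_1\le24h^2(E_1+E_2)\le432h^2\cdot\frac13\sum_{g=0}^2\norm{A_gx}^2.
\]
Therefore $\rho(t)\le\rho(1)\le21h$. \qed
\end{proof}

\subsection{The objectives}

Define $q\in(0,1)$ by
\begin{equation}\label{eq:q}
q+\frac1q-2=\frac6{(\kappa-1)\gamma^2}.
\end{equation}
The left side is at least $\ln^2q$, and the right side is at most $72/\kappa\le36$. Hence $q\ge\exp(-9/\sqrt\kappa)$ and $q\ge1/38$. Let $x^j_{\rm in}$ and $x^j_{\rm out}$ be the first and last coordinates of block $j$. Set
\[
\psi_0=(\gamma-x^1_{\rm in})^2,\quad
\psi_j=(x^j_{\rm out}-x^{j+1}_{\rm in})^2\ \ (0<j<2n),\quad
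\psi_{2n}=(1-q)(x^{2n}_{\rm out})^2,
\]
\[
f_i(x)=\frac\mu2\norm x^2+G_i(x),\qquad G_i=\frac{L-\mu}4\sum_{j\in J_i}\psi_j.
\]
Here $J_i$ consists of the odd indices for $i\in\cV_1$ and of the even indices for $i\in\cV_2$, and it is empty for $i\in\cV_0$. The $\psi_j$ involve disjoint sets of coordinates, so each $f_i$ is $L$-smooth and $\mu$-strongly convex.

\begin{lemma}\label{lem:solution}
Condition \eqref{eq:R} holds with $R=17\norm{\bx^*}$. The part of $\bx^*$ that lies in the blocks $n+1,\ldots,2n$ has norm greater than $\eps R$.
\end{lemma}
\begin{proof}
Feasible points have the form $x^j=t_je$. With $t_0=1$ and $t_{2n+1}=qt_{2n}$, the optimality conditions read
\[
\mu t_j+\frac{(L-\mu)\gamma^2}6(2t_j-t_{j-1}-t_{j+1})=0,\qquad1\le j\le2n.
\]
By \eqref{eq:q}, they are solved by $t_j=q^j$. Each $\psi_j$ contributes at most two entries to $\nabla G_i(x^*)$, both of absolute value $\frac{L-\mu}2\gamma(1-q)q^j$. Using \eqref{eq:q} and $\norm{x^*}^2=\sum_{j=1}^{2n}q^{2j}\ge q^2$, we get
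\[
\norm{\nabla G_i(x^*)}^2\le3\mu(L-\mu)q\sum_{j=0}^{2n}q^{2j}\le\frac{6L\mu}q\norm{x^*}^2\le228L\mu\norm{x^*}^2.
\]
So $\norm{\nabla f_i(x^*)}\le17\sqrt{L\mu}\,\norm{x^*}$. The last $n$ blocks carry the fraction $q^{2n}/(1+q^{2n})$ of $\norm{\bx^*}^2$. Their norm is therefore at least $q^nR/(17\sqrt2)>q^nR/25\ge\eps R$. \qed
\end{proof}

Any prescribed $R$ is obtained by replacing $f_i(x)$ with $\alpha^2f_i(x/\alpha)$ for a suitable $\alpha>0$. We assume this has been done.

\subsection{Propagation of information}

Number all coordinates of $x$ consecutively by $1,\ldots,d_0$. Given a schedule, assign to each node a \emph{level}. It equals $1$ initially and changes by the following rules only.
\begin{enumerate}
\item In a gradient step, if the level of node $i$ is the last coordinate of a block $j\in J_i$ with $j<2n$, it grows by one.
\item In a multiplication step, suppose that the level lies in a link and is not its right end. It moves to that end if the node has star rows on the link, and it grows by one otherwise.
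\item In a communication round, a node takes the largest level among itself and its neighbors.
\end{enumerate}
These rules reflect the sparsity of $G_i$ and $B_i$. If $x$ and $y$ vanish beyond the level of node $i$, then $\nabla G_i(x)$ vanishes beyond its level after a gradient step, and $B_ix$ and $B_i^\top y$ vanish beyond its level after a multiplication step.

A schedule \emph{fits the budget} $(N_f,N_W,N_B)$ if it has at most $N_f$ gradient steps, $N_W$ communication rounds and $N_B$ multiplication steps.

\begin{lemma}\label{lem:levels}
Suppose that a schedule fits the budget and takes some level beyond block $n$. Then
\[
N_f\ge n,\qquad N_B\ge n,\qquad N_W\ge(n-1)\Delta.
\]
For the block $\Gamma(h,\ell)$ we also have
\[
N_B\ge2hn,\qquad\frac{N_B}\ell+\frac{N_W}\Delta\ge hn.
\]
\end{lemma}
\begin{proof}
Trace that level backwards in time, passing in each communication round to a node at which the maximum was attained. Read forwards, this is a walk in the network that carries a non-decreasing level. The level changes only by rules 1 and 2, applied at the current node of the walk.

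The walk leaves the blocks $1,\ldots,n$ by gradient steps, made alternately in $\cV_1$ and $\cV_2$. Each link takes at least one multiplication step. This proves all the claims except the last one.

Split the links of the first $n$ blocks into $hn$ pairs $(2k-1,2k)$. To a pair assign the time interval from the first to the last step that raises the level inside this pair. These intervals are disjoint. If one of the two links is passed without a star move, the interval contains $\ell$ multiplication steps. Otherwise the walk visits both $\cV_1$ and $\cV_2$ during the interval, which then contains $\Delta$ communication rounds. Sum over the pairs. \qed
\end{proof}

To reach arbitrary deterministic methods we use the resisting rotation of \cite{ny,carmon}. Different nodes know different things at the same moment, so we build the rotation in the order of levels and not of time.

Let $U\in\R^{d\times d_0}$ have orthonormal columns $u_1,\ldots,u_{d_0}$. The \emph{rotated instance} has objectives $\frac\mu2\norm x^2+G_i(U^\top x)$ and matrices $UB_iU^\top$. Its solution is $Ux^*$, and $L$, $\mu$, $R$ and $\rho$ are unchanged.

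\begin{lemma}\label{lem:rotation}
Suppose that a deterministic method finds an $\eps$-solution of every rotated instance with a schedule that fits the budget. The schedule may depend on the instance. Then the inequalities of Lemma~\ref{lem:levels} hold.
\end{lemma}
\begin{proof}
For each of the finitely many schedules that fit the budget, consider a \emph{truncated run}. In this run, when a node of level $v$ makes a query, the coordinates of $U^\top x$ and $U^\top y$ beyond $v$ are replaced by zeros before the answer is computed. By the sparsity property and induction on the steps, the knowledge of a node of level $v$ depends on $U$ only through $u_1,\ldots,u_v$. So do its next query and its output.

Choose the columns in order, starting from any unit vector $u_1$. Take $u_{v+1}$ orthogonal to $u_1,\ldots,u_v$ and to all queries and outputs made at levels at most $v$, in all truncated runs. The number of these vectors is bounded independently of $d$, so the choice is possible for large $d$.

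For this $U$, truncation changes no answer, and the truncated runs are the true ones. The output of each node is orthogonal to all columns beyond its final level. By Lemma~\ref{lem:solution}, the outputs form an $\eps$-solution only if some level is beyond block $n$. \qed
\end{proof}

\subsection{The attainable budgets}

Let $\bar\rho$ be any function on $[1,\infty)$ with the properties \eqref{eq:admissible}. Fix $L,\mu,\chi,R$ and one of the two network models. Let $\mathcal C(\bar\rho)$ be the class of problems \eqref{eq:problem}, with any $m$ and $d$, that satisfy Assumptions~\ref{as:f} and \ref{as:w}, condition \eqref{eq:R}, and $\rho(s)\le\bar\rho(s)$ for all $s$.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$ and $\eps\le10^{-7}$. If a deterministic method finds an $\eps$-solution of every problem in $\mathcal C(\bar\rho)$ within the budget $(N_f,N_W,N_B)$, then for some $s\ge1$
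\[
N_f\ge cN,\qquad N_W\ge cN\bar\rho(s)\tau,\qquad N_B\ge cNs\bar\rho(s).
\]
This remains true if the class is restricted to $\mu$-strongly convex quadratics $f_i$, to $b_i=0$, and to matrices $B_i$ with a common kernel.
\end{theorem}
\begin{proof}
We claim that for every $s\ge1$
\begin{equation}\label{eq:all}
N_f\ge n,\qquad N_B\ge\frac{n\bar\rho(s)}{21},\qquad\frac{N_B}s+\frac{3N_W}\tau\ge\frac{n\bar\rho(s)}{42}.
\end{equation}
If $\bar\rho(s)<21$, use the trivial block. Its rotated instances belong to the class, and Lemma~\ref{lem:rotation} gives \eqref{eq:all} because $n-1\ge n/2$ and $\Delta\ge\tau/3$.

Otherwise use $\Gamma(h,\ell)$ with $h=\lfloor\bar\rho(s)/21\rfloor\ge\bar\rho(s)/42$ and $\ell=\lceil s\rceil\le2s$. We check its profile by Lemma~\ref{lem:hardprofile}. For $t\le s$ we have $\rho(t)\le21h\le\bar\rho(s)\le\bar\rho(t)$. For $t\ge s$ we have $\rho(t)\le\max\{1,s\bar\rho(s)/t\}\le\bar\rho(t)$. So the rotated instances belong to the class, and Lemma~\ref{lem:rotation} again gives \eqref{eq:all}.

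By \eqref{eq:admissible}, the function $s\bar\rho(s)$ is continuous and unbounded. Since $N_B\ge n\bar\rho(1)/21$, there is $s\ge1$ with $N_B=ns\bar\rho(s)/84$. For this $s$, the last inequality in \eqref{eq:all} gives $N_W\ge n\bar\rho(s)\tau/252$. It remains to recall that $n\ge N/24$. \qed
\end{proof}

Theorem~\ref{th:upper} with $\varrho=\bar\rho(s)$ attains each of these triples. So the two theorems describe all budgets that suffice for $\mathcal C(\bar\rho)$, up to absolute constants. The description concerns the worst case over the class and deterministic methods. We make no claim about randomized methods or individual instances. Three examples show the shapes that occur.
\begin{enumerate}
\item For a constant $\bar\rho$, the choice $s=1$ is best in all three costs. On static networks this is the optimality statement of \cite[Theorem 4.1]{mixed}.
\item Let $\bar\rho(s)=\min\{h,\max\{1,H/s\}\}$ with $1\le h\le H$. Then all matrices have the same kernel. Up to constants, there are just two minimal pairs $(N_W,N_B)$, namely $(Nh\tau,Nh)$ and $(N\tau,NH)$. For $1\ll h\ll H$, each of the bounds $N_W=O(N\tau)$ and $N_B=O(Nh)$ is attainable, but not both.
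\item For $\bar\rho(s)=\max\{1,h/\sqrt s\}$, the minimal pairs fill the arc $N_WN_B=\Theta(N^2h^2\tau)$ with $N_W$ between $N\tau$ and $Nh\tau$.
\end{enumerate}

\begin{remark}\label{rem:diag}
Take $\ell=1$, replace all path rows by zero, and scale the star rows to unit length. The feasible set stays the same. The nonzero rows of each $B_i$ now have disjoint supports, so all nonzero singular values of $\diag(B_1,\ldots,B_m)$ equal one. A link can only be passed by a star move, and the same proofs give $N_W\ge hn\Delta$ with $h$ arbitrary. Access to $\nabla f_i^*$ does not help: the Hessian of $f_i$ is block diagonal, so its inverse has the same blocks and rule 1 still applies. Thus the spectrum of $\diag(B_1,\ldots,B_m)$ alone cannot bound the communication for private constraints.
\end{remark}

\begin{thebibliography}{99}
\bibitem{apc} N.~Azizan-Ruhi, F.~Lahouti, A.~S. Avestimehr, and B.~Hassibi. Distributed solution of large-scale linear systems via accelerated projection-based consensus. \emph{IEEE Trans. Signal Process.}, 67, 2019.
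\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{hestenes} M.~R. Hestenes. Multiplier and gradient methods. \emph{J. Optim. Theory Appl.}, 4, 1969.
\bibitem{kovalev21} D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469, 2021.
\bibitem{kovalev20} D.~Kovalev, A.~Salim, and P.~Richt\'arik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. arXiv:2006.11773, 2020.
\bibitem{molzahn} D.~K. Molzahn et al. A survey of distributed optimization and control algorithms for electric power systems. \emph{IEEE Trans. Smart Grid}, 8, 2017.
\bibitem{ny} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
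\bibitem{nesterov83} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.
\bibitem{nesterov04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{cross} E.~Obzherin, I.~Khomchenko, N.~Shelegeda, N.~T. Nguyen, D.~Yarmoshik, A.~Rogozin, and A.~Gasnikov. Decentralized optimization with cross-coupled mixed affine constraints. arXiv:2609.33021, 2026.
\bibitem{source} A.~Rogozin, D.~Yarmoshik, K.~Kopylova, and A.~Gasnikov. Decentralized strongly-convex optimization with affine constraints: primal and dual approaches. arXiv:2207.04555, 2022.
\bibitem{salim} A.~Salim, L.~Condat, D.~Kovalev, and P.~Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. arXiv:2102.11079, 2021.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.
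\bibitem{mixed} D.~Yarmoshik, N.~T. Nguyen, A.~Rogozin, and A.~Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.
\bibitem{tv} D.~Yarmoshik, A.~Rogozin, and A.~Gasnikov. Decentralized optimization with affine constraints over time-varying networks. arXiv:2307.01655, 2023.
\bibitem{coupled} D.~Yarmoshik, A.~Rogozin, N.~Kiselev, D.~Dorin, A.~Gasnikov, and D.~Kovalev. Decentralized optimization with coupled constraints. arXiv:2407.02020, 2024.
\bibitem{zhu} M.~Zhu and S.~Mart\'inez. Discrete-time dynamic average consensus. \emph{Automatica}, 46, 2010.
\end{thebibliography}

\end{document}
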